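# A short proof of Gardner's formula for the volume of the space of interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Gardner's formula for the typical fractional volume of spherically normalised interactions which store $p\sim\alpha N$ random $\pm1$ patterns with stability $\kappa\ge0$. The bits are independent, with any fixed magnetisation $0\le m<1$. The thresholds are bounded, and are zero if $m=0$. Below the critical ratio $\alpha_c$, the logarithm of the volume per coupling converges in probability to its replica-symmetric value, at all sites simultaneously. For $\alpha\ge\alpha_c$ it tends to $-\infty$, and for $\alpha>\alpha_c$ and $\kappa>0$ the probability that a solution exists tends to zero. The saddle-point equations are obtained for noisy constraints by adding one pattern and integrating by parts in the couplings. The noise is then removed by a translation of the set of solutions.

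## 1. Introduction

Gardner (1988) used the replica method to calculate the volume of the interactions which store a set of random patterns, and hence the storage capacity of a network. Her result extends the value $\alpha_c=2$ of Cover (1965) to positive stabilities and to correlated patterns. A heuristic cavity derivation was given by Mézard (1989).

For uncorrelated patterns the formula was proved by Shcherbina and Tirozzi (2003). A proof for Gaussian patterns occupies much of chapters 3 and 8 of Talagrand (2011), and has been extended by Chen and El Alaoui (2026). The capacity for Gaussian patterns follows quickly from Gordon's inequality (Stojnic 2013), but that argument does not give the volume. More recently, free energies have been found for bounded continuous potentials on the sphere (OpenAI 2026) and for smooth concave potentials with Gaussian patterns (Camilli *et al* 2026). Neither class includes hard constraints. This paper treats the original problem, with hard constraints and $\pm1$ patterns which may be correlated. I know of no earlier proof of the volume formula in the correlated case.

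Consider a network of $N+1$ sites. The bits $\xi_i^\mu=\pm1$ of the patterns $\mu=1,\dots,p$ are independent with mean $m$. Fix a site $i$, write $\sigma_\mu=\xi_i^\mu$ and label the other sites $j=1,\dots,N$. Let $V$ be the fraction of the sphere $|J|^2=N$ in $\mathbb R^N$ on which

$$\sigma_\mu\Big(N^{-1/2}\sum_jJ_j\xi_j^\mu-T\Big)>\kappa\qquad\mu=1,\dots,p.\tag{1}$$

The thresholds $T$ are non-random and bounded uniformly in $i$ and $N$. They are taken to be zero if $m=0$.

Let $z$ be a standard Gaussian variable, let $H(x)=P(z>x)$ and let $\sigma=\pm1$ have mean $m$ and be independent of $z$. With $k=\kappa/\sqrt{1-m^2}$ and $x_+=\max(x,0)$, put

$$G(q,b)=\alpha\,E\ln H\Big(\frac{k-\sigma b+\sqrt q\,z}{\sqrt{1-q}}\Big)+\frac12\ln(1-q)+\frac{q}{2(1-q)}\tag{2}$$

$$1/\alpha_c=\min_bE(k-\sigma b+z)_+^2.\tag{3}$$

These are Gardner's expressions, with her bias $v$ replaced by $b=mv/\sqrt{1-m^2}$. For $m=0$ the optimal $b$ is zero, by symmetry. Throughout, 'with high probability' means with probability $1-O(N^{-2})$.

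**Theorem.** *Let $0\le m<1$, $\kappa\ge0$ and $p/N\to\alpha>0$, with thresholds as above.*

*(a) If $\alpha<\alpha_c$, then $F=\min_{0\le q<1}\max_bG(q,b)$ is finite and, for each $\delta>0$, $|N^{-1}\ln V-F|\le\delta$ with high probability.*

*(b) If $\alpha\ge\alpha_c$ then, for each $K$, $V\le e^{-KN}$ with high probability. If $\alpha>\alpha_c$ and $\kappa>0$, then with high probability (1) has no solution on the sphere.*

By a union bound these statements hold at all sites at once, with probability $1-O(1/N)$. In case (a) the volume $V_T=\prod_iV_i$ of the whole network therefore satisfies $N^{-2}\ln V_T\to F$ in probability.

In § 2 the formula will be proved for uncorrelated patterns when Gaussian noise is added to the constraints. In § 3 the changes needed for $m>0$ will be given. In § 4 the noise will be removed and the theorem deduced. The uniqueness of the saddle point for $m>0$ is checked in the appendix.

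The noisy model and the use of convexity to control its fluctuations are due to Shcherbina and Tirozzi. The martingale proof of self-averaging is that of Pastur and Shcherbina (1991). The two-replica central limit argument goes back to Sudakov (1978) and Diaconis and Freedman (1984). The identities (19) below are virial identities, and a zero-temperature form of the first appears in Clark and Sompolinsky (2024). The main simplification is in § 4. There the removal of the noise, which Shcherbina and Tirozzi describe as their hardest step, is reduced to an error bound for linear inequalities of the kind introduced by Hoffman (1952).

Five general results will be quoted.

(i) If a probability density $e^{-\Phi}$ has $\Phi\in C^2$ with positive definite Hessian $Q$, then $\operatorname{Var}f\le\langle\nabla f\cdot Q^{-1}\nabla f\rangle$ (Brascamp and Lieb 1976).

(ii) Marginals of log-concave functions are log-concave (Prékopa 1973).

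(iii) Martingale differences satisfy $E(\sum d_\mu)^4\le CE(\sum d_\mu^2)^2$ (Burkholder 1973).

(iv) The function $A=-H'/H$, for which $A'=A(A-x)$, satisfies $0<A'<1$ and $A''>0$ (Sampford 1953). It follows that $0<A(x)-x_+\le A(0)$.

(v) Let $\Xi$ be an $n\times p$ matrix of independent, centred, uniformly bounded entries of unit variance. Let $\Gamma$ be a set of unit vectors and $g$ a standard Gaussian vector in $\mathbb R^p$. With probability at least $1-2e^{-t^2}$,

$$\sup_{h\in\Gamma}\big||\Xi h|-\sqrt n\big|\le C\Big(E\sup_{h\in\Gamma}|g\cdot h|+t\Big)$$

where $C$ depends only on the bound on the entries (Liaw *et al* 2017).

## 2. Calculation of the volume with noisy constraints for uncorrelated patterns

The definitions are made for general $m$. Condition (1) reads $S_\mu>k$, where

$$S_\mu=a_\mu\cdot J-\frac{\sigma_\mu T}{\sqrt{1-m^2}}\qquad a_{\mu j}=\frac{\sigma_\mu\xi_j^\mu}{\sqrt{N(1-m^2)}}.\tag{4}$$

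Fix $0<\varepsilon<1$ and let $u(s)=\ln H((k-s)/\sqrt\varepsilon)$. Thus $e^{u(s)}$ is the probability that $s+\sqrt\varepsilon\,w>k$ for a standard Gaussian noise $w$. For $\lambda>0$ define

$$Z_p(\lambda)=(2\pi e)^{-N/2}\int_{\mathbb R^N}e^{U-\lambda(|J|^2-N)/2}\,dJ\qquad U=\sum_{\mu\le p}u(S_\mu).\tag{5}$$

The symbols $\langle\ \rangle$, Var and Cov refer to the corresponding probability measure on $J$. The order parameters are

$$\hat q=|\langle J\rangle|^2/N\qquad\hat\chi=\langle|J-\langle J\rangle|^2\rangle/N\qquad\rho=\hat q+\hat\chi=\langle|J|^2\rangle/N.$$

Let $G_\varepsilon$ be (2) with $\sqrt{1-q}$ replaced by $\sqrt{1-q+\varepsilon}$, and put $F_\varepsilon=\min_q\max_bG_\varepsilon$. Let $\alpha_0$ be the value of $\alpha_c$ at $\kappa=0$.

**Proposition.** *If $0<\alpha<\alpha_0$, there are non-random $\lambda_p$, lying in a compact subset of $(0,\infty)$, such that for each $\delta>0$, with high probability at $\lambda=\lambda_p$,*

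$$|N^{-1}\ln Z_p-F_\varepsilon|\le\delta\qquad|\rho-1|\le\delta.\tag{6}$$

In the rest of this section $m=T=0$, so that $\alpha_0=2$.

*The saddle point.* Put

$$L(y)=\ln E_we^{u(y+\sqrt\chi\,w)}=\ln H\Big(\frac{k-y}{\sqrt{\chi+\varepsilon}}\Big).\tag{7}$$

With $\chi=1-q$, the first term of $\max_bG_\varepsilon$ is $\alpha\psi(q)$, where $\psi(q)=EL(\sqrt q\,z)$. The heat equation $2\partial_\chi L=L''+L'^2$ gives $2\psi'=-EL'^2$. Hence

$$\frac{d}{dq}\max_bG_\varepsilon=\frac{q\,(1-\alpha R)}{2(1-q)^2}\qquad R=\frac{\chi^2}{q}EL'^2.\tag{8}$$

In terms of $\tau=\sqrt{(\chi+\varepsilon)/q}$,

$$R=\Big(\frac{\chi}{\chi+\varepsilon}\Big)^2E\Big[\tau^2A\Big(\frac{k/\sqrt q+z}{\tau}\Big)^2\Big].$$

The function $\tau A(Y/\tau)$ increases with $Y$. It also increases with $\tau$, because $A(x)-xA'(x)>0$ by (iv). So $R$ decreases strictly on $0<q<1$. It falls from $\infty$ to $0$ if $\varepsilon>0$, and from $\infty$ to $1/\alpha_c$ if $\varepsilon=0$.

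If $\varepsilon>0$ or $\alpha<\alpha_c$, the equation $\alpha R=1$ thus has exactly one root $q_\alpha$, and this is the minimum point. Since $R$ is continuous and strictly monotone, $q_\alpha$ and $F_\varepsilon$ are continuous in $(\alpha,k,\varepsilon)$ in this region, including at $\varepsilon=0$. For $\varepsilon>0$, $F_\varepsilon$ is a minimum of affine functions of $\alpha$ with bounded slopes, and it vanishes at $\alpha=0$. Therefore

$$F_\varepsilon=\int_0^\alpha\psi(q_\beta)\,d\beta.\tag{9}$$

*Bounds on the couplings.* Let $\lambda$, which may depend on $N$, lie in a compact subset of $(0,\infty)$. Positive constants $C$ and $c$ may depend on this set, on $\varepsilon$ and on the parameters of the theorem, but not on $N$ or the patterns. By (iv), $u$ is negative and increasing, with $-1/\varepsilon<u''<0$. Consequently

$$\tfrac12\varepsilon\,u'(s)^2\le|u(s)|\le C(1+s^2)\tag{10}$$

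where the first inequality follows from $u(s+\varepsilon u'(s))<0$. Since $U$ is concave, (i) gives

$$\operatorname{Var}f\le C\langle|\nabla f|^2\rangle.\tag{11}$$

Let $\gamma$ be the centred Gaussian measure with variance $1/\lambda$ in each coordinate. Jensen's inequality, used twice, gives

$$\ln\int e^Ud\gamma\ge-Cp\qquad\big\langle|U|+\tfrac14\lambda|J|^2\big\rangle\le\ln\frac{\int e^{\lambda|J|^2/4}d\gamma}{\int e^Ud\gamma}\le CN.\tag{12}$$

These two bounds are also uniform over all $\lambda\ge1$. They show that $\rho\le C/\lambda$, and that $\operatorname{Var}|J|^2$ and $\sum_\mu\langle u'(S_\mu)^2\rangle$ are at most $CN$.

Because the patterns are not Gaussian, we also need to know that no single coupling is large:

$$E\langle J_j^4\rangle\le C.\tag{13}$$

By (ii), the density of $J_1$ is proportional to $\exp(\phi(J_1)-\lambda J_1^2/2)$ with $\phi$ concave. Integration by parts gives

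$$\lambda\langle J_1^4\rangle=3\langle J_1^2\rangle+\langle J_1^3\phi'(J_1)\rangle\le3\langle J_1^2\rangle+\phi'(0)\langle J_1^3\rangle$$

and so $\langle J_1^4\rangle\le C(1+\phi'(0)^4)$. Now $\phi'(0)=\sum_\mu a_{\mu1}h_\mu$, where $h_\mu$ is the mean of $u'(S_\mu)$ in the model restricted to the hyperplane $J_1=0$. The $h_\mu$ are independent of the random signs $\sqrt N a_{\mu1}$, and $\sum h_\mu^2\le CN$ by (10) and (12) for that model. Hence $E\phi'(0)^4\le C$, which proves (13).

*Addition of one pattern.* A subscript $0$ will denote the system without pattern $p$, and $E_p$ the average over that pattern alone. Write

$$S=S_p\qquad y=\langle S\rangle_0\qquad\theta=(\hat q,\hat\chi)\qquad\Delta=\ln(Z_p/Z_{p-1})=\ln\langle e^{u(S)}\rangle_0.$$

Since $\hat q_0\le C$, every moment of $y$ under $E_p$ is bounded.

Let $\langle\ \rangle_t$ be the measure in which $u(S)$ is multiplied by $t\in[0,1]$. It also satisfies (11) and (12), and $d\langle f\rangle_t/dt=\operatorname{Cov}_t(f,u(S))$. Since $u'^2$ decreases and $u$ increases, $\langle u'(S)^2\rangle_t\le\langle u'(S)^2\rangle_0\le C(1+y^2)$. By (11) and the Schwarz inequality,

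$$|\langle f\rangle-\langle f\rangle_0|\le C(1+|y|)\max_t(\operatorname{Var}_tf)^{1/2}.\tag{14}$$

Taking $f$ linear and $f=|J|^2$ shows that $\theta-\theta_0\to0$ in probability. The same estimates, with Jensen's inequality for $\Delta$, give

$$|\Delta|+\langle u'(S)\rangle^2+\langle S\rangle^2+|\operatorname{Cov}(S,u'(S))|\le C(1+y^2).\tag{15}$$

For a fixed real $\omega$ and any vector $x$, a factor-by-factor comparison gives

$$\big|E_pe^{i\omega a_p\cdot x}-e^{-\omega^2|x|^2/2N}\big|\le C|\omega|^3N^{-3/2}\sum_j|x_j|^3.\tag{16}$$

Apply this to $x=\langle J\rangle_0$, to $x=J-\langle J\rangle_0$ and to $x=J-J'$, where $J$ and $J'$ are independent samples from $\langle\ \rangle_0$. By (13) the error has mean $O(N^{-1/2})$. In the three cases $|x|^2/N$ has mean $\hat q_0$, $\hat\chi_0$ and $2\hat\chi_0$, and by (11) it has variance $O(1/N)$. On expanding the square below, we find that

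$$E_pe^{i\omega y}-e^{-\omega^2\hat q_0/2}\to0\qquad E_p\big|\langle e^{i\omega(S-y)}\rangle_0-e^{-\omega^2\hat\chi_0/2}\big|^2\to0\tag{17}$$

in mean.

The laws with second moment at most $C$ form a compact set for the Kantorovich distance, which is the largest difference between the means of a 1-Lipschitz function. Characteristic functions separate the points of this set. By (17), therefore, the law of $y$ under $E_p$ and the law of $S-y$ under $\langle\ \rangle_0$ approach centred Gaussians of variances $\hat q_0$ and $\hat\chi_0$, in this distance and in probability.

Now $\langle f(S)\rangle=\langle fe^u\rangle_0/\langle e^u\rangle_0$, and the functions $e^u$, $se^u$, $u'e^u$ and $su'e^u$ are Lipschitz. Since $y$ is bounded in probability, the denominator stays away from zero. Evaluating the Gaussian averages by differentiating (7), with $\chi=\hat\chi_0$, gives

$$\Delta\simeq L(y)\qquad\langle u'(S)\rangle\simeq L'(y)\qquad\langle S\rangle\simeq y+\chi L'(y)\qquad\operatorname{Cov}(S,u'(S))\simeq\chi L''(y)\tag{18}$$

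where $\simeq$ means that the difference tends to zero in probability. The bound (15) gives uniform integrability. The $E_p$ averages of these quantities, and of $\langle u'(S)\rangle\langle S\rangle$, may thus be calculated by putting $y=\sqrt{\hat q_0}\,z$, with errors which vanish in mean.

*The saddle-point equations.* Integration by parts in (5) along the vector fields $\langle J\rangle$ and $J-\langle J\rangle$ gives the exact identities

$$\lambda\hat q=\frac1N\sum_\mu\langle u'(S_\mu)\rangle\langle S_\mu\rangle\qquad\lambda\hat\chi-1=\frac1N\sum_\mu\operatorname{Cov}(S_\mu,u'(S_\mu)).\tag{19}$$

Write them as one vector equation, $\ell(\theta)=N^{-1}\sum_\mu Y_\mu$. By (18), $E_pY_p-\bar Y(\theta_0)\to0$ in mean for an explicit continuous function $\bar Y$. Put $D=\ell-\alpha\bar Y$. By the symmetry between patterns, and because $\theta-\theta_0\to0$,

$$E|D(\theta)|^2=E\Big[D(\theta)\cdot\Big(\frac pNY_p-\alpha\bar Y(\theta)\Big)\Big]=\alpha E\big[D(\theta_0)\cdot(E_pY_p-\bar Y(\theta_0))\big]+o(1)\to0.\tag{20}$$

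Every limit law of $(\lambda,\hat q,\hat\chi)$ is therefore carried by the solutions of $D=0$. With $y=\sqrt q\,z$, for which $EyL'=qEL''$, these equations are

$$\lambda q=\alpha qEL''+\alpha\chi EL'^2\qquad\lambda\chi=1+\alpha\chi EL''.$$

The second shows that $\chi>0$, and elimination of $\lambda$ gives

$$q=\alpha\chi^2EL'^2>0.\tag{21}$$

If $q+\chi=1$, this is the equation $\alpha R=1$, and so $q=q_\alpha$. In any case $L'>0$, so the Schwarz inequality and (21) give

$$1-\lambda\chi=\frac{\alpha\chi}{\sqrt q}E[-zL']\le\big(\alpha E(-z)_+^2\big)^{1/2}=(\alpha/\alpha_0)^{1/2}.\tag{22}$$

*Summation over the patterns.* Reveal the patterns one at a time. Each martingale difference of $\ln Z_p$ is a difference of two conditional means of a copy of $\Delta$. By (15) and (iii), $E(\ln Z_p-E\ln Z_p)^4\le CN^2$. Moreover, $\partial_\lambda\ln Z_p=N(1-\rho)/2$ and $\partial_\lambda^2\ln Z_p=\frac14\operatorname{Var}|J|^2\le CN$, so $\rho$ is approximated uniformly by a difference quotient of $N^{-1}\ln Z_p$. For each $\delta>0$, both $N^{-1}\ln Z_p$ and $\rho$ are thus within $\delta$ of their means with high probability.

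Let $\lambda_-=\frac12(1-\sqrt{\alpha/\alpha_0})$. Using (12), choose $\lambda_+>1$ so large that $\rho<1$ there. For $n\le p$, let $f_n$ be the minimum of $E\ln Z_n$ on $[\lambda_-,\lambda_+]$, attained at $\lambda_n$.

Suppose that $n/N\to\beta\in(0,\alpha]$, and apply the results above to $n$ patterns. By (22), $\liminf E\rho\ge2$ at $\lambda_-$. For large $N$ the minimum is therefore interior, and $E\rho=1$ there. By the definition of the minima,

$$E\ln\frac{Z_n(\lambda_n)}{Z_{n-1}(\lambda_n)}\le f_n-f_{n-1}\le E\ln\frac{Z_n(\lambda_{n-1})}{Z_{n-1}(\lambda_{n-1})}.$$

At either value of $\lambda$, $\rho\to1$ in probability for one of the two systems, and hence for both. Then $\hat q\to q_\beta$ by (21), and both bounds tend to $\psi(q_\beta)$ by (18).

Since this holds along every such sequence, it is uniform for $\delta N\le n\le p$. The first $\delta N$ patterns contribute $O(\delta N)$, because $\ln Z_n=\frac N2(\lambda-1-\ln\lambda)+\ln\int e^Ud\gamma$ and (12) give $-Cn\le f_n\le0$. Summing over $n$ and using (9), we obtain $f_p/N\to F_\varepsilon$. This proves (6) for $m=0$.

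## 3. Correlated patterns

For $m>0$ there is one more order parameter. Let $\mathbf e=N^{-1/2}(1,\dots,1)$ and write

$$S_\mu=\sigma_\mu b(J)+\eta_\mu\cdot J\qquad b(J)=\frac{m\,\mathbf e\cdot J-T}{\sqrt{1-m^2}}\qquad\eta_{\mu j}=\frac{\sigma_\mu(\xi_j^\mu-m)}{\sqrt{N(1-m^2)}}.\tag{23}$$

The bias $\hat b=\langle b\rangle$ is added to $\theta$. The estimates (10)–(12), (14) and (15) are unchanged.

The argument for (13) is now applied to the coordinate $(J_1-J_2)/\sqrt2$. The model on the hyperplane $J_1=J_2$ involves $\xi_1^\mu$ and $\xi_2^\mu$ only through their sums. Given these sums, the differences are independent and symmetric. Hence $E\langle(J_1-J_2)^4\rangle\le C$. Since $J_1=N^{-1}\sum_j(J_1-J_j)+N^{-1/2}\mathbf e\cdot J$ and $\langle|J|^4\rangle\le CN^2$, (13) follows.

Next we show that the bias is bounded. By (v) and the binomial tail bound, the following hold outside an event of probability $O(e^{-cN})$: each sign occurs at least $cN$ times among $\sigma_1,\dots,\sigma_{p-1}$, and

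$$\sum_{\mu<p}(\eta_\mu\cdot x)^2\le C|x|^2\qquad\text{for all }x.\tag{24}$$

All the quantities to be averaged are bounded by powers of $N$, so the exceptional event can be ignored. For each $J$, at least $cN$ of the indices $\mu<p$ have $\sigma_\mu b=-|b|$, and for these $|b|\le(-S_\mu)_++|\eta_\mu\cdot J|$. The bound $H(x)\le e^{-x_+^2/2}$ gives $(-s)_+^2\le2|u(s)|$. Hence $Nb^2\le C(\sum_{\mu<p}|u(S_\mu)|+|J|^2)$ and, by (12),

$$\langle b^2\rangle_t\le C\qquad\Big\langle\sum_{\mu<p}S_\mu^2\Big\rangle_t\le CN.\tag{25}$$

In particular, the moments of $y$ remain bounded.

The fluctuations of the bias also vanish. Let $\nu_\mu=-u''(S_\mu)\in(0,1/\varepsilon)$. The Hessian in (i) satisfies $x\cdot Qx\ge\lambda|x|^2+\sum_{\mu<p}\nu_\mu(a_\mu\cdot x)^2$. Since $\sigma_\mu\nabla b=a_\mu-\eta_\mu$, (24) gives

$$(\nabla b\cdot x)^2\Big(1+\sum_{\mu<p}\nu_\mu\Big)\le C\,x\cdot Qx\qquad\text{and so}\qquad\operatorname{Var}_tb\le C\Big\langle\Big(1+\sum_{\mu<p}\nu_\mu\Big)^{-1}\Big\rangle_t.$$

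Where $\sum_{\mu<p}S_\mu^2\le KN$, at least half of the terms are at most $CK$, and so $\sum\nu_\mu\ge c_KN$. By (25) and Markov's inequality, $\operatorname{Var}_tb\le C/K+C/(c_KN)$. Since $K$ is arbitrary, $\operatorname{Var}_tb\to0$ uniformly in $t$.

It follows from (14) that $\hat b-\hat b_0\to0$ in probability. It also follows that $b(J)$ may be replaced by $\hat b_0$ in the law of $S$ under $\langle\ \rangle_0$. Given $\sigma_p$, the estimate (16) holds with $\eta_p$ in place of $a_p$. Thus (18) holds as before, and the $E_p$ averages are now calculated with $y=\sigma\hat b_0+\sqrt{\hat q_0}\,z$.

A third identity comes from integration by parts along $\mathbf e$:

$$\lambda\langle\mathbf e\cdot J\rangle=\sum_\mu\langle u'(S_\mu)\rangle\Big(\frac{m\sigma_\mu}{\sqrt{1-m^2}}+\eta_\mu\cdot\mathbf e\Big).$$

By (10), (12) and (24), it implies that

$$\frac1N\sum_\mu\sigma_\mu\langle u'(S_\mu)\rangle=O(N^{-1/2}).\tag{26}$$

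The threshold changes the first identity in (19) only by a bounded multiple of (26), and does not change the second. We can therefore apply (20) to the three identities together. The new limiting equation is

$$E\sigma L'(y)=0\qquad y=\sigma b+\sqrt q\,z.\tag{27}$$

Because of (27), we still have $EyL'=qEL''$, so the other two equations and (21) keep their form. For the same reason, $-z$ may be replaced in (22) by $-z-\sigma b'$ for any constant $b'$. By (3), the best choice again gives the bound $(\alpha/\alpha_0)^{1/2}$.

When $q+\chi=1$, equation (27) says that $b$ is the maximum point $b(q)$ of the strictly concave function $G_\varepsilon(q,\cdot)$. Define $\psi$ and $R$ with $y=\sigma b(q)+\sqrt q\,z$. Then (8) still holds, since $\partial_bG_\varepsilon=0$ there. It is shown in the appendix that $R$ again decreases strictly, between the same limits. The properties of $q_\alpha$ and $F_\varepsilon$, equation (9) and the summation over the patterns now apply without change. This proves the proposition for all $m$.

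## 4. Removal of the noise

Suppose first that $\alpha<\alpha_c$. For $r>0$ and $d\in\mathbb R^p$, let

$$W(r,d)=(2\pi e)^{-N/2}\operatorname{vol}\{J:|J|\le r\sqrt N,\ S_\mu+d_\mu>k\text{ for all }\mu\}.$$

With this normalisation the ball of radius $\sqrt N$ has volume $e^{o(N)}$, and at most one. In particular $W(r,d)\le r^N$.

We first show that, for each $\delta\in(0,1)$, there are with high probability two vectors $d^\pm$ such that

$$|d^\pm|\le\delta\sqrt N\qquad W(1,d^-)\le e^{N(F+\delta)}\qquad W(1+\delta,d^+)\ge e^{N(F-\delta)}.\tag{28}$$

Let $w$ be a standard Gaussian vector in $\mathbb R^p$. The factor $e^{-\lambda(|J|^2-N)/2}$ in (5) is at least one when $|J|^2\le N$. For any small $\delta'>0$, (6) and (11) show that, with high probability, the shell $||J|^2-N|\le\delta'N$ carries at least half of $Z_p(\lambda_p)$. Hence

$$E_wW(1,\sqrt\varepsilon\,w)\le Z_p(\lambda_p)\le2e^{\lambda_p\delta'N/2}E_wW(1+\delta,\sqrt\varepsilon\,w).$$

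The event $\sqrt\varepsilon|w|>\delta\sqrt N$ has probability at most $2^{p/2}e^{-\delta^2N/4\varepsilon}$. Choose $\varepsilon$ so small that this is less than $2^{-N}e^{N(F-1)}$ and that $|F_\varepsilon-F|<\delta/2$. The event is then negligible in both averages, and (28) follows from (6) on taking $\delta'$ small.

It remains to move from $d^\pm$ to $d=0$. The key is that, for some $c_0>0$ and with high probability,

$$\Big|\sum_\mu h_\mu a_\mu\Big|\ge c_0|h|\qquad\text{whenever all }h_\mu\ge0.\tag{29}$$

To prove this, take $|h|=1$ and treat nearly sparse and spread vectors separately, as is usual in random matrix theory (see Rudelson and Vershynin 2008).

Let $\Gamma$ be the set of unit vectors with $\sum|h_\mu|\le\zeta\sqrt N$. Truncating the $g_\mu$ at $\zeta^{-1/2}$ gives

$$E\sup_\Gamma|g\cdot h|\le\sqrt{\zeta N}+\big(pE(|z|-\zeta^{-1/2})_+^2\big)^{1/2}$$

which is an arbitrarily small multiple of $\sqrt N$ when $\zeta$ is small. Apply (v) to the matrix $\Xi_{j\mu}=\sqrt{N/2}\,(a_{\mu,2j}-a_{\mu,2j-1})$, $j\le N/2$. For a small fixed $\zeta$ this gives $|\sum h_\mu a_\mu|\ge|\Xi h|/\sqrt N\ge\frac12$ on $\Gamma$, with high probability.

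For the other vectors, choose $k_1>0$ so small that $\alpha$ is below the corresponding value of $\alpha_c$ and $k_1\zeta<1$. Use (28) with $k=k_1$, $T=0$ and $\delta=k_1\zeta/2$. It supplies a point with $|J|\le2\sqrt N$ and $a_\mu\cdot J>k_1-d_\mu^+$ for all $\mu$. If $h\ge0$ and $\sum h_\mu>\zeta\sqrt N$, then

$$2\sqrt N\,\Big|\sum h_\mu a_\mu\Big|\ge k_1\sum h_\mu-|d^+|\ge\tfrac12k_1\zeta\sqrt N.$$

This proves (29).

By (29), for every $d$ there is a vector $x$ with $|x|\le|d|/c_0$ and $a_\mu\cdot x\ge d_\mu$ for all $\mu$. Otherwise the compact convex set of vectors $(a_\mu\cdot x-d_\mu)_\mu$ with $|x|\le|d|/c_0$ could be strictly separated from the non-negative orthant. That would give a unit vector $h\ge0$ with $|\sum h_\mu a_\mu|\,|d|/c_0<h\cdot d$, contrary to (29).

Translation by the vector $x$ belonging to $d-d'$ preserves volume, and so

$$W(r,d)\le W\Big(r+\frac{|d-d'|}{c_0\sqrt N},\,d'\Big).\tag{30}$$

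Write $W(r)=W(r,0)$. Since $c_0$ does not depend on $\delta$, (28) and (30) show that, for every small $\delta>0$ and with high probability,

$$W(1-\delta)\le e^{N(F+\delta)}\qquad W(1+\delta)\ge e^{N(F-\delta)}.$$

The change of scale $J\to rJ$ replaces $(k,T)$ by $(k/r,T/r)$, and $F$ and $\alpha_c$ are continuous in $k$. Applying the last bounds at nearby values of $k$ therefore gives, for each $r$ near one,

$$N^{-1}\ln W(r)\to\ln r+F(k/r)\tag{31}$$

to any fixed accuracy with high probability.

Finally we pass from the ball to the sphere. In polar coordinates, $W'(1)=e^{o(N)}V$. By (ii), $\ln W$ is concave, so $W'(1)/W(1)$ lies between its difference quotients on two small fixed intervals on either side of $r=1$. Since $F(k/r)$ does not decrease with $r$, (31) places both quotients between $N/2$ and $CN$. Thus $V=e^{o(N)}W(1)$, and part (a) of the theorem is proved.

For part (b), the inequalities $H(x)\le e^{-x_+^2/2}$ and $k\ge k\sqrt q$ give

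$$\max_bG_\varepsilon\le-\frac{\alpha}{\alpha_c}\,\frac{q}{2(1-q+\varepsilon)}+\frac{q}{2(1-q)}+\frac12\ln(1-q).\tag{32}$$

With $\varepsilon=0$ and $q$ close to one, this shows that $F\to-\infty$ as $\alpha$ increases to $\alpha_c$. Since $V$ cannot increase when patterns are added, the first assertion follows from part (a).

Now let $\kappa>0$ and $\alpha>\alpha_c$. Then $\alpha_c<\alpha_0$, and by discarding patterns we may assume that $\alpha<\alpha_0$. Put $1-q=K\varepsilon$ in (32), where $\alpha K>\alpha_c(K+1)$. This gives $F_\varepsilon\le-c_1/\varepsilon$ for small $\varepsilon$, with $c_1>0$ independent of $\varepsilon$.

Suppose that a point $J^*$ of the sphere solves (1). Let $J=\sqrt{1-\varepsilon}\,J^*+\sqrt\varepsilon\,g$, with $g$ standard Gaussian in $\mathbb R^N$. Then $E_g|J|^2=N$ and $S_\mu\ge k-C_1\varepsilon+\sqrt\varepsilon\,a_\mu\cdot g$. Jensen's inequality with respect to the law of $J$ gives, for every $\lambda$,

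$$N^{-1}\ln Z_p\ge\tfrac12\ln\varepsilon+N^{-1}\sum_\mu E_g\ln H(C_1-a_\mu\cdot g)\ge\tfrac12\ln\varepsilon-C_2$$

where $C_1$ and $C_2$ are independent of $\varepsilon$. For small fixed $\varepsilon$ this is incompatible with (6). With high probability, then, there is no solution, and the proof is complete.

## 5. Conclusions

Gardner's volume and capacity have been obtained directly for $\pm1$ patterns of any fixed magnetisation $0\le m<1$, for $\kappa\ge0$. Only the effect of adding a pattern has to be calculated, because the identities (19) close the equations. No auxiliary random field and no comparison with a network of Gaussian patterns is needed. Nor is any estimate on the Gibbs measure needed uniformly as $\varepsilon\to0$. The noisy formula itself yields the bound (29), and the hard constraints are then reached by the translation (30).

The sign of $\kappa$ is used in the uniqueness of the saddle point and in § 4, and nothing is claimed for $\kappa<0$. In the limiting case $\kappa=0$, the statement proved above the capacity is that the volume is smaller than every exponential. Gardner's convergence theorem for the learning algorithm is independent of the volume calculation and has not been considered here.

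## Appendix

In this appendix the function $R$ of § 3 is shown to decrease strictly, for $\varepsilon\ge0$. With $\tau$ as in § 2, put

$$\tilde k=k/\sqrt q\qquad\tilde b=b(q)/\sqrt q\qquad X=(\tilde k-\sigma\tilde b+z)/\tau\qquad B(x)=A(x)-xA'(x)>0.$$

All functions below are evaluated at $X$. Then $R=(\chi/(\chi+\varepsilon))^2E[(\tau A)^2]$, and (27) reads $E[\sigma\tau A]=0$. This equation determines $\tilde b$ as a smooth function of $\tilde k$ and $\tau$. As $q$ increases, $\tau$ decreases strictly, while $\tilde k$ and $\chi/(\chi+\varepsilon)$ do not increase. It is therefore enough to show that $E[(\tau A)^2]$ increases strictly with $\tilde k$ and with $\tau$.

We have $d(\tau A)=A'(d\tilde k-\sigma\,d\tilde b)+B\,d\tau$, so the constraint gives $E[A']\,d\tilde b=E[\sigma A']\,d\tilde k+E[\sigma B]\,d\tau$. Hence

$$\frac{E[A']}{2\tau}\,dE[(\tau A)^2]=\big(E[AA']E[A']-E[\sigma AA']E[\sigma A']\big)\,d\tilde k+\big(E[AB]E[A']-E[\sigma AA']E[\sigma B]\big)\,d\tau.\tag{A1}$$

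The first bracket is positive, because $A$ and $A'$ are positive and $\sigma$ takes both signs. The second is positive provided that

$$E[\sigma AA']\,E[\sigma B]\le0.\tag{A2}$$

Consider the signed measure $f\mapsto E[\sigma A(X)f(X)]$, whose total mass is zero. Its density changes sign at most once, because the ratio of two Gaussian densities of equal variance is monotone. The integrals of an increasing function and of a decreasing function therefore have opposite signs. By (iv), $A'$ is increasing and $B/A=1-A'+(A-x)^2$ is decreasing. This proves (A2).

It remains to find the limits of $R$. As $q\to0$, $\tau\to\infty$, while $\tilde k-\sigma\tilde b\ge0$ for one of the two values of $\sigma$. Hence $R\to\infty$. As $q\to1$ with $\varepsilon>0$, $b(q)$ stays bounded and $\chi\to0$, so $R\to0$.

As $q\to1$ with $\varepsilon=0$, (iv) shows that $\tau A(Y/\tau)\to Y_+$ uniformly in $Y$. Then $\tilde b$ tends to the zero of the strictly decreasing function $b\mapsto E[\sigma(k-\sigma b+z)_+]$. This zero is the minimum point in (3), and so $R\to1/\alpha_c$.
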